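\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{{\mathcal O}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\qed}{\hfill $\square$ \smallskip}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\parskip 1ex

\title{A Short Proof of Small Latency on Multiple Access Channels\\ with Individual Injection Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic broadcasting by $n$ nodes on a synchronous multiple access channel.
Packets come from an unknown adversary with a window~$w$ and individual injection rates that sum to at most~$1$.
Anantharamu, Chlebus and Rokicki obtained packet latency $\cO(\min(n+w,w(1+\log n)))$ when either collision detection or control bits are available.
We give a short self-contained proof of this theorem, based on a single loop and a count of its rounds.
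It yields the explicit bound $13w+\lg\binom{n+w}{w}$.
The same proof gives latency and queue size at most $15(n+w)$ with neither collision detection nor control bits, which answers a question of those authors.
Our algorithm creates collisions on purpose.
We show separately that a non-adaptive algorithm which never creates them can be made to queue $\Omega(n\log n/\log\log n)$ packets, for infinitely many $n$ and with $w=n$.
This corrects the $\cO(n+w)$ queue bound stated earlier for such an algorithm.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A multiple access channel delivers a message only in a round in which exactly one node transmits.
When packets arrive at the rate of one per round, the channel has no spare capacity, and a round lost to coordination may never be recovered.
Nodes must nevertheless be able to ask for more of the channel at any time, because their traffic is not known in advance.

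Anantharamu, Chlebus and Rokicki~\cite{ACR} studied this problem for window adversaries with individual injection rates.
Their main theorem~\cite[Theorems 5 and 6]{ACR} says that packet latency $\cO(\min(n+w,w(1+\log n)))$ is achievable for $n$ nodes and window~$w$, even at aggregate rate~$1$.
It holds for non-adaptive algorithms, whose messages are bare packets, on channels with collision detection.
It also holds for adaptive algorithms, which may send control bits, on channels without collision detection.

\paragraph{A summary of the results.}

We prove this theorem by one algorithm, which works in the three environments of Table~\ref{table:results}.
The bound for (A) and (B) implies the theorem of~\cite{ACR}.
For (C), that paper gave a separate algorithm, stated $\cO(nw)$ latency and $\cO(n+w)$ queue size for it, and asked whether asymptotically smaller latency is possible.
We show that both quantities can be $\cO(n+w)$.

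\begin{table}[ht]
\caption{\label{table:results}
Packet latency against an unknown adversary with window $w$ and individual rates that sum to at most~$1$. The symbol $\lg$ denotes the binary logarithm.}
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l c c l l}
\hline
 & collision detection & control bits & stated in~\cite{ACR} & proved here\\
\hline\hline
(A) & yes & no & $\cO(\min(n+w,w(1+\log n)))$ & $13w+\lg\binom{n+w}{w}$\\
(B) & no & yes & $\cO(\min(n+w,w\log n))$ & $13w+\lg\binom{n+w}{w}$\\
(C) & no & no & $\cO(nw)$ & $15(n+w)$\\
\hline
\end{tabular}
\end{center}
\end{table}

Nodes own slots in a repeating schedule, and a node whose packets do not fit in its slots asks for another one.
Three choices make the analysis short.
First, a slot carries three packets.
Its owner can then act identically in the first two rounds, so a request shows up as a difference between these rounds and costs nothing to test for.
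Second, packets are cut into batches by a clock that does not count the time spent on requests.
This time postpones later batches but never enlarges them, so it is simply added to the latency.
Third, the names of nodes are divided evenly among the slots, so finding a requester gets cheaper as the schedule grows.
This gives both terms of the minimum at once.

The algorithm for (C) in~\cite{ACR} avoids collisions and ours does not.
We prove that this difference is necessary: no conflict-free non-adaptive algorithm has $\cO(n+w)$ queue size.

\paragraph{Previous work.}

The proof in~\cite{ACR} for (A) uses two algorithms, one for each term of the minimum, and a rule for switching between them.
Each has a main thread, an update thread, and a persistent mode for nodes trying to force a collision.
Both are then simulated to cover~(B).
Environment (C) is treated by a further algorithm with four kinds of stages.
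We know of no later proof of these bounds.

We use no result of~\cite{ACR}, but we borrow several of its ideas.
These are a growing schedule in which a node knows only its own positions, estimates that never exceed the true shares, requests made by collisions, and locating requesters by binary search or by giving names their turns.
Our lower bound hides packets in a node that is polled late, as does the latency lower bound in~\cite[Theorem 4]{ACR}.

Deterministic broadcasting in adversarial queuing was introduced by Chlebus, Kowalski and Rokicki~\cite{CKR-TALG}.
They also showed~\cite{CKR-DC} that bounded latency is impossible for four or more nodes if a window adversary of rate~$1$ is constrained only globally.
Aldawsari, Chlebus and Kowalski~\cite{ACK} bounded the latency of token algorithms against leaky-bucket adversaries with individual rates that sum to less than~$1$.

\paragraph{Related work.}

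Adversarial queuing originates with Borodin et al.~\cite{BKRSW}.
Serving old packets while new ones wait is known as gated service, and it appears as the old-go-first rule in Anantharamu et al.~\cite{ACKR}.
Resolving contention by halving goes back to tree algorithms such as that of Capetanakis~\cite{Cap}.
Emulating collision detection with the help of a designated transmitter is the echo technique of Kowalski and Pelc~\cite{KP}, a form of which is also used in~\cite{ACR}.

\paragraph{Document structure.}

Section~\ref{sec:technical} defines the model.
Section~\ref{sec:lower} gives the lower bound, which is not used afterwards.
The whole proof of the main theorem is in Section~\ref{sec:algorithm}.
Section~\ref{sec:conclusion} lists the questions we leave open.

\section{Technical Preliminaries}
\label{sec:technical}

We work in the model of~\cite{ACR}.

\paragraph{Multiple access channels.}

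There are $n$ nodes, named $1,\ldots,n$, which operate in synchronous rounds $1,2,\ldots$.
If exactly one node transmits in a round, then its message is \emph{heard}.
A round with no transmitter is \emph{silent}, and a round with several is a \emph{collision}.
All nodes, including the transmitters, get the same feedback.
With \emph{collision detection} they can tell the three kinds of rounds apart.
Without it, they can tell only whether a message was heard.

\paragraph{Adversaries.}

An adversary has a positive integer \emph{window}~$w$ and non-negative integer \emph{shares} $s_1,\ldots,s_n$ with $\sum_i s_i\le w$.
It injects at most $s_i$ packets into node~$i$ in any $w$ consecutive rounds.
Its \emph{aggregate rate} is $\sum_i s_i/w$.
Queues are initially empty.
A packet can be transmitted from the round after its injection, and it leaves the system when it is heard.

\paragraph{Classes of algorithms.}

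Algorithms are deterministic and distributed.
A node knows $n$ and its own name, but neither the window nor any share.
In a \emph{non-adaptive} algorithm, a message is one queued packet and nothing else, so a node without packets cannot transmit.
An \emph{adaptive} algorithm may also send control bits, with or without a packet.
An algorithm is \emph{conflict free} if it creates no collision against any adversary.

\paragraph{Performance of algorithms.}

\emph{Packet latency} is the largest number of rounds from the injection of a packet until it is heard.
\emph{Queue size} is the largest number of packets held at one time by all the nodes together.
At most one packet leaves per round, so queue size is at most latency.

\section{A Lower Bound for Conflict-Free Algorithms}
\label{sec:lower}

This section explains why our algorithm for environment (C) has to use collisions.

\begin{theorem}
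\label{thm:lower}
Let $n=w=b^b$ for an integer $b\ge 4$.
For every conflict-free non-adaptive algorithm for $n$ nodes, some adversary of window~$w$ and aggregate rate~$1$ forces queue size at least $b(n-b)/4=\Omega(n\log n/\log\log n)$.
\end{theorem}

\begin{proof}
Every finite pattern of injections is allowed by an adversary with a large enough window.
Hence no pattern of injections at all makes the algorithm create a collision.

For $1\le k\le b$, let \emph{stream}~$k$ have one packet in each round divisible by $b^{k-1}$ but not by~$b^k$.
We choose distinct nodes $v_1,\ldots,v_b$ and times $0=t_0<t_1<\dots<t_b$, and we feed stream~$k$ to~$v_k$ in the rounds after~$t_{k-1}$.
The streams use disjoint rounds and repeat every $w$ rounds, so this is allowed by an adversary of window~$w$ and aggregate rate~$1$.
Let $Q_k$ be the number of packets queued at the end of round~$t_k$, with $Q_0=0$, and let $h=n-b$.

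Suppose that $v_1,\ldots,v_{k-1}$ and $t_0,\ldots,t_{k-1}$ are chosen.
Let $\cE$ be the execution with only the first $k-1$ streams.
After $t_{k-1}$, it has no injection in the rounds divisible by $b^{k-1}$ and one injection in each remaining round.
So it has infinitely many silent rounds.
Let $t_k$ be the $h$th of them after~$t_{k-1}$.

For an unused node~$v$, let $\tau(v)>t_{k-1}$ be the first round in which $v$ transmits if it is fed stream~$k$, or $\infty$ if there is none.
Before that round the feedback is the same as in~$\cE$.
A finite $\tau(v)$ is therefore a silent round of~$\cE$, since otherwise $v$ would cause a collision.
Two unused nodes cannot have the same finite value of~$\tau$, since feeding both would cause a collision.
There are more than $h$ unused nodes, so one has $\tau(v)>t_k$, and we take it as~$v_k$.

Let $z$ be the number of multiples of $b^{k-1}$ in $(t_{k-1},t_k]$.
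In $\cE$, this interval has $h$ rounds without a departure and $z$ rounds without an injection, so $Q_{k-1}+h-z\ge 0$.
Adding stream~$k$ changes no departure in the interval and leaves at most $z/b+1$ of its rounds without an injection.
Thus
\[
Q_k-Q_{k-1}\ \ge\ h-\frac{Q_{k-1}+h}{b}-1 .
\]
If all the $Q_k$ were below $bh/4$, each of these $b$ differences would be at least $h/2-1\ge h/4$.
This would give $Q_b\ge bh/4$, a contradiction.
\end{proof}

Algorithm \textsc{Colorful-Nodes} of~\cite{ACR} is non-adaptive and conflict free.
By Theorem~\ref{thm:lower}, the $\cO(n+w)$ queue bound stated for it in~\cite[Lemma 6 and Theorem 7]{ACR} cannot hold.
We make no claim about the $\cO(nw)$ latency bound of that particular algorithm.

\section{One Algorithm of Small Latency}
\label{sec:algorithm}

The algorithm is called \textsc{Claim-Slots}.
It has a parameter~$m$, which is $1$ in environments (A) and~(B) of Table~\ref{table:results} and is $n$ in environment~(C).

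A \emph{slot} holds up to three packets of the node that owns it.
A \emph{vacant} slot has no owner and no packets.
Initially no node owns a slot, and a slot once acquired is kept forever.
An execution consists of phases, each of which delivers one \emph{batch} of packets.
A node's \emph{surplus} consists of its queued packets of the current batch that have not been put in a slot.

\subsection{Visiting a slot}

The basic step is a \emph{visit} to a slot, made with an interval $I$ of names that all nodes know.
A \emph{claimant} is a node in $I$ that has surplus when the visit starts.

\begin{lemma}
\label{lem:visit}
A visit can be implemented with the following outcomes in (A) and (B), and also in (C) when $|I|\le 1$.
\begin{description}
\item[\it Delivery:] if there is no claimant, the visit takes exactly three rounds and all the packets in the slot are heard.
\item[\it Election:] otherwise, the visit takes at most $2+\lceil\lg |I|\rceil$ rounds and exactly one claimant learns that it is the winner.
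\end{description}
All nodes learn which outcome occurred and when the visit ends.
\end{lemma}

\begin{proof}
Consider (A) and (C) first.
If the slot holds at least two packets and its owner is not a claimant, then the owner transmits a packet from the slot in each of the first two rounds.
Every claimant transmits a surplus packet in the second round.
There are no other transmissions in these rounds.

With $q$ claimants, the two rounds have $e$ and $e+q$ transmitters, where $e\in\{0,1\}$.
They give the same kind of feedback if and only if $q=0$.
In (A), this is because the feedback distinguishes zero, one, and several transmitters.
In (C), it is because $q\le 1$ and exactly one of $e$ and $e+1$ equals~$1$.

If $q=0$, then at most one packet is left in the slot, and a third round is reserved for the owner to send it.
If $q>0$, then the first claimant to be heard, in the second round or later, wins and ends the visit.
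Until then, we halve~$I$ repeatedly.
The claimants in the lower half transmit a surplus packet; a collision selects the lower half and silence selects the upper half.
The selected interval always contains a claimant, so once it is a single name, that node wins.
This takes at most $\lceil\lg|I|\rceil$ halvings, and none in~(C).

In (B), let the \emph{host} be the owner of the slot, or node~$1$ if the slot is vacant.
A host that is a claimant announces this in the first round and wins.
Otherwise the host transmits in every round of the visit, sending a packet from the slot if one is left and a control message if not.
A message is then heard exactly when no other node transmits.
The claimants transmit in the second round, which reveals whether any exist.
If none do, the third round completes the delivery.
If some do, we halve $I$ down to a single name as before, selecting the lower half exactly when no message is heard.
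\end{proof}

\subsection{Phases and their performance}

\paragraph{Algorithm \textsc{Claim-Slots}.}

Let $L_k$ be the maximum of $m$ and the number of owned slots at the start of phase~$k$.
Define
\[
T_0=0,\qquad T_k=3(L_1+\dots+L_k).
\]
The batch of phase~$1$ is empty.
The batch of phase $k+1$ consists of the packets injected in the rounds of $(T_{k-1},T_k]$.
Phase $k$ proceeds as follows.

\begin{enumerate}
\item
List the owned slots in the order of their creation, and pad the list with vacant slots to length $L=L_k$.
Each node puts as many of its packets of the batch as fit into its slots.
Set $j=1$.

\item
While $j\le L$, visit slot $j$ with the names in the interval $\bigl((j-1)n/L,\; jn/L\bigr]$.
\begin{itemize}
\item After a delivery, increase $j$ by~$1$.
\item After an election, increase $L$ by~$1$ and append to the list a new slot owned by the winner.
The winner moves as much of its surplus as fits into this slot.
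\end{itemize}
\end{enumerate}

This is well defined.
All nodes see the outcomes of visits, so they know $j$, $L$, the numbers $T_k$, and the positions of vacant slots and of their own.
In (C) we have $L\ge n$, so an interval contains at most one name.
Phase~$k$ makes at least $L_k$ deliveries, so it cannot end before round~$T_k$, and the next batch is present when it is needed.

\paragraph{The performance of algorithm \textsc{Claim-Slots}.}

We show that there are few elections and that no packet is left behind.
The latency bound then follows by counting rounds.

\begin{lemma}
\label{lem:shares}
If $w\ge m$, then node $i$ never owns more than $s_i$ slots.
Hence there are at most $w$ elections in the whole execution, every phase ends, and $L_k\le w$ for all~$k$.
\end{lemma}

\begin{proof}
Suppose the bounds on slots hold until an election won by node~$i$, which owns $c$ slots at that point.
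Then $L_k\le w$ for every phase started so far.
So the current batch was injected within $3w$ consecutive rounds, and it has at most $3s_i$ packets of~$i$.
As $i$ had surplus when the visit started, it has put three of these packets in each of its slots and had one more.
Therefore $3c<3s_i$, that is, $c+1\le s_i$.
\end{proof}

\begin{lemma}
\label{lem:batch}
When a phase ends, every packet of its batch has been heard.
\end{lemma}

\begin{proof}
The loop has this invariant: the slots before position $j$ are empty, and no node with a name at most $(j-1)n/L$ has surplus.
It is vacuous for $j=1$.
A delivery preserves it by Lemma~\ref{lem:visit}.
An election preserves it because it creates no surplus, puts packets only in the new slot, and does not increase $(j-1)n/L$.
The phase ends with $j=L+1$, when the invariant covers all slots and all nodes.
\end{proof}

\begin{theorem}
\label{thm:main}
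Let \textsc{Claim-Slots} be executed by $n$ nodes against an adversary with window~$w$ and individual rates that sum to at most~$1$.
In environments (A) and (B), packet latency is at most
\[
13w+\lg\binom{n+w}{w}\ =\ \cO\bigl(\min(n+w,\;w(1+\log n))\bigr).
\]
In environment (C), packet latency is at most $15(n+w)$.
The same bounds hold for queue size.
\end{theorem}

\begin{proof}
Assume first that $w\ge m$, which is always so in (A) and~(B).
Phase $k$ consists of $L_k$ deliveries, some elections, and one additional delivery for each election.
When the $x$th election of the execution starts, we have $L\ge\max(1,x-1)\ge x/2$.
Its interval thus has at most $1+n/L\le 2(1+n/x)$ names.
By Lemma~\ref{lem:visit}, this election takes at most $4+\lg(1+n/x)$ rounds, and its additional delivery takes three.
By Lemma~\ref{lem:shares}, every phase~$k$ therefore ends by round $T_k+X$, where
\[
X=\sum_{x=1}^{w}\Bigl(7+\lg\frac{n+x}{x}\Bigr)=7w+\lg\binom{n+w}{w}.
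\]
A packet injected in $(T_{k-1},T_k]$ is heard by the end of phase $k+1$, by Lemma~\ref{lem:batch}.
Its delay is at most
\[
T_{k+1}+X-T_{k-1}\ =\ 3L_k+3L_{k+1}+X\ \le\ 13w+\lg\binom{n+w}{w}.
\]
The asymptotic form follows from $\binom{n+w}{w}\le\min\bigl(2^{n+w},(n+1)^w\bigr)$.

In (C), multiply the window and all the shares by $\lceil n/w\rceil$.
The new adversary allows every injection pattern of the old one, and its window $w'$ satisfies $m=n\le w'<n+w$.
The bound just proved applies with~$w'$ and is at most $14w'+n\le 15(n+w)$.
Finally, queue size is at most latency.
\end{proof}

The algorithm is compatible with first-in first-out queues.
The packets of the current batch are the oldest ones in the system, so a node may keep its slots and surplus as counters and always transmit the head of its queue.

\section{Conclusion}
\label{sec:conclusion}

We derived the latency bounds of~\cite{ACR} from a single algorithm.
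Its latency is the length of two batches plus the total time spent on granting slots, of which there are at most~$w$.
The same count gives $\cO(n+w)$ latency with neither collision detection nor control bits.

We do not know whether $\cO(w\log n)$ latency is achievable in that weakest environment when $w$ is small compared with~$n$.
We also leave open the optimal queue size of conflict-free non-adaptive algorithms, which is not $\cO(n+w)$ by Theorem~\ref{thm:lower}.

\end{document}
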